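# Voronoï integration at local minima of the quantization potential: a counterexample and the Osgood threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Voronoï integration formula converges when its nodes globally minimize the quadratic quantization potential, but the algorithm that computes the nodes may find only a local minimum. We show that convergence can then fail. On every convex body of $\mathbb R^d$ and for every $\beta<1$, we build one $\beta$-Hölder density, arbitrarily close to the uniform one, for which local minima with arbitrarily many nodes leave a fixed ball empty. The Kohonen algorithm with 0 neighbour, started from distinct interior points, is trapped near such minima with positive probability. The threshold is exact: convergence holds for all local minima and all positive densities with concave modulus of continuity $m$ if and only if $\int_0^1dt/m(t)=\infty$. Moreover, the rate $n^{-2/d}$ fails for some density as soon as $m(t)/t\to\infty$ at $0$.

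## 1 Introduction, definitions and notations

A probability measure can be integrated numerically by choosing $n$ nodes and giving each node the mass of its Voronoï cell. Pagès [11] bounds the error of this formula by a quantization potential and deduces convergence when the nodes are a global minimum of that potential. He computes the nodes by a stochastic gradient, and mentions the problems that non-global local minima may cause. Our purpose is to find out how far his convergence result and his rate extend to these minima.

Global minima are well understood. Their quadratic potential is of order $n^{-2/d}$, and for a density $g$ their nodes are asymptotically distributed proportionally to $g^{d/(d+2)}$ (cf. [5]).

Less is known about local minima. There is only one for a log-concave density on the line [9], but there may be several in higher dimension [6]. Local minimality of particular lattices is studied in [3], [4]. Two kinds of bad equilibria are known.

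- The first kind comes from finite data sets [8] or well separated mixtures [13]. The number of nodes is fixed, and the nodes are held by gaps in the support.
- The second kind consists of critical points whose nodes lie in a hyperplane, and whose potential does not vanish as $n\to\infty$ (cf. [10]). For positive continuous densities and large $n$, the aligned nodes of [10, Remark 2] cannot be a local minimum, by Lemma 5 below.

We know of no earlier example of a fixed continuous positive density with local minima whose potential does not tend to $0$. Below we construct one, and determine exactly which moduli of continuity allow it.

Our setting is the following.

- A convex compact set $C\subset\mathbb R^d$, $d\ge1$, with non-empty interior and diameter $D$. The volume of a set $V$ is $|V|$, and the distance to a set $Z$ is $d_Z$.

- A *modulus* $m$, that is, a continuous concave nondecreasing function on $[0,\infty)$ vanishing exactly at $0$. It satisfies $m(st)\le\max(1,s)\,m(t)$. We call $\mathcal G_m$ the set of strictly positive probability densities $g$ on $C$ such that $|g(\omega)-g(\omega')|\le m(|\omega-\omega'|)$, and we put $\mu=g\,d\omega$.

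- For $x\in C^n$, the Voronoï cells $C_i(x)\subset C$, the potential and the integration formula:
$$E_n(x)=\int_C\min_i|\omega-x_i|^2\mu(d\omega),\qquad Q_x(f)=\sum_{i=1}^n\mu(C_i(x))f(x_i).$$

The potential $E_n$ is denoted $E_n^{2,\mu}$ in [11]. A *local minimum* always means a local minimum of $E_n$ on $C^n$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants whose dependence is given in each section.

At a local minimum each node is the centroid of its cell. The error bounds of [11] therefore remain valid there. In particular
$$\Big|Q_x(f)-\int_C f\,d\mu\Big|\le \mathrm{Lip}(f)\sqrt{E_n(x)}.\tag{1}$$
So the question is: *must $E_n$ be small at every local minimum when $n$ is large?*

## 2 Local minima and numerical integration: the main results

**Theorem 1.** *For every $C$ and every modulus $m$, the following statements are equivalent.*

*(i) Osgood's condition holds: $\int_0^1dt/m(t)=\infty$.*

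*(ii) For every $g\in\mathcal G_m$ and every sequence of local minima $x^{(n)}\in C^n$, we have $E_n(x^{(n)})\to0$.*

*(iii) For every such density and sequence, $Q_{x^{(n)}}(f)\to\int f\,d\mu$ for all continuous $f$.*

The negative half is the following example. It covers $m(t)=t^\beta$ for all $\beta<1$, and even moduli equal to $t\log^2(1/t)$ near $0$.

**Theorem 2.** *Assume that $\int_0^1dt/m(t)<\infty$. Let $o$ be an interior point of $C$ and let $\eta>0$. There are a density $g\in\mathcal G_m$, a ball $B\subset C$, integers $n_k\to\infty$ and local minima $y^{(k)}\in C^{n_k}$ such that:*

*(a) $g$ is $C^\infty$ away from $o$, and $\big\||C|g-1\big\|_\infty\le\eta$;*

*(b) no component of any $y^{(k)}$ lies in $B$;*

*(c) the number of components of $y^{(k)}$ outside any given neighbourhood of $o$ is bounded in $k$.*

Thus $Q_{y^{(k)}}(f)=0$ for all $k$ when $f$ is a smooth bump supported in $B$. The empirical distribution of the nodes tends to $\delta_o$, although $\mu$ is almost uniform.

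The next theorem describes the rates. Its integrals are oriented.

**Theorem 3.** *(a) Let $g\in\mathcal G_m$. There are $\delta>0$, depending only on $C$ and $\max g/\min g$, and $M<\infty$ such that, for every $n$ and every local minimum $x\in C^n$,*
$$\int_{n^{-\delta}}^{\sqrt{E_n(x)}}\frac{dt}{m(t)}\le M.\tag{2}$$

*(b) Assume that $m(t)/t\to\infty$ as $t\to0$. There are $g\in\mathcal G_m$, $c>0$ and, for infinitely many $n$, local minima $x\in C^n$ with*
$$\int_{n^{-1/d}}^{\sqrt{E_n(x)}}\frac{dt}{m(t)}\ge c.\tag{3}$$

Theorem 1 follows. Inequality (2) gives (i)$\Rightarrow$(ii). Inequality (1) and the density of Lipschitz functions give (ii)$\Rightarrow$(iii). Theorem 2 gives (iii)$\Rightarrow$(i).

Constant factors in the limits of these integrals are harmless, because
$$\int_s^{Ls}\frac{dt}{m(t)}\le \frac{Ls}{m(s)}\qquad(L\ge1).\tag{4}$$
In particular (3) forces $n^{2/d}E_n(x)\to\infty$. So the rate of [11] does not extend to local minima under any modulus weaker than Lipschitz.

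Polynomial rates have their own threshold. If $m(t)=O(t\log(1/t))$ at $0$, then (2) gives $E_n(x)=O(n^{-\delta'})$ for some $\delta'>0$. If $m(t)/(t\log(1/t))\to\infty$, the local minima in (3) satisfy $E_n(x)\ge n^{-o(1)}$.

## 3 The upper bound: a monotonicity formula

We begin with a remark on centroids, which will be used twice.

**Lemma 4.** *Let $V\subset \bar B(x,R)$ be a closed convex set containing a ball of radius $\kappa R$. Suppose that $\int_V(\omega-x)W\,d\omega=0$ for a positive weight $W$ with $\sup W\le\Gamma\inf W$. Then $B(x,\theta R)\subset V$, where $\theta=\theta(d,\kappa,\Gamma)>0$.*

*Proof.* For a unit vector $e$, let $s(e)=\max_V e\cdot(\omega-x)\ge0$. Then
$$R^{d+1}\inf W\lesssim\int_V|e\cdot(\omega-x)|\,W=2\int_V\big(e\cdot(\omega-x)\big)_+W\lesssim s(e)R^d\sup W.$$
So the support function $s$ is $\gtrsim R$. ∎

In the rest of this section $g\in\mathcal G_m$, $x$ is a local minimum, and constants depend only on $C$ and $\max g/\min g$. We take the cells $C_i=C_i(x)$ closed. On $C_i$ we write $y=\omega-x_i$, and we put $R_i=\max_{C_i}|y|$.

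**Lemma 5.** *The components of $x$ are distinct, and there is a constant $\theta>0$ such that*
$$B(x_i,\theta R_i)\subset C_i,\qquad \Big|\int_{C_i}y\,d\omega\Big|\lesssim R_i^{d+1}m(R_i).\tag{5}$$

*Proof.* Separating two equal components would lower $E_n$. So would moving a node towards the centroid of its cell. Hence the components are distinct, $\int_{C_i}y\,g=0$, and $x_i$ is interior to $C_i$. The second estimate follows from $\int_{C_i}y=\int_{C_i}y\,(1-g/g(x_i))$.

Next we use the second variation in one node (cf. [12]). Move $x_i$ to $x_i+se$, with $|e|=1$. With frozen cells, the potential increases by $s^2\mu(C_i)$. Put
$$b=s^2-2s\,y\cdot e,\qquad q_j=|\omega-x_j|^2-|\omega-x_i|^2.$$
Reassigning $\omega$ to its nearest node gains at least $(b-q_j)_+$ on $C_i$ and $(q_j-b)_+$ on $C_j$, where $y=\omega-x_i$ in both cases. We integrate these gains across compact pieces of the relative interiors of the facets $F_{ij}=C_i\cap C_j$. Since $|\nabla q_j|=2|x_i-x_j|$, letting $s\to0$ and exhausting the facets gives
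$$\sum_j\int_{F_{ij}}\frac{(y\cdot e)^2}{|x_i-x_j|}\,g\,dS\le\mu(C_i).$$
Sum over an orthonormal basis and use $|x_i-x_j|\le2|y|$ on $F_{ij}$. This yields
$$\int_{\partial C_i\setminus\partial C}|y|\,dS\lesssim|C_i|.\tag{6}$$

Suppose now that $C_i\subset\{0\le l\le w\}$, where $l$ is affine and $|\nabla l|=1$. We claim that $w\gtrsim R_i$. Fix a ball $\bar B(z_0,\rho)\subset C$. We may assume $w\le\rho$. Replacing $l$ by $w-l$ if needed, we may also assume $l(z_0)\ge w/2$. Put $z=z_0+\rho\nabla l$ and
$$\xi(\omega)=|y|\,l(\omega)\,(z-\omega).$$
On $C_i$ we have $\operatorname{div}\xi\ge\rho|y|/2-(d+1)Dw$. By convexity, the outward flux of $\xi$ through $\partial C_i\cap\partial C$ is nonpositive. The divergence theorem and (6) give $\int_{C_i}|y|\lesssim w|C_i|$.

On the other hand, $|y|\ge R_i/2$ on the image of $C_i$ under the homothety of ratio $1/4$ centred at a point where $|y|=R_i$. So $\int_{C_i}|y|\gtrsim R_i|C_i|$, and the claim follows.

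By John's ellipsoid theorem, $C_i$ contains a ball of radius $\gtrsim R_i$. Lemma 4 concludes. ∎

*Proof of Theorem 3(a).* Number the nodes so that $a=R_1$ is the smallest $R_i$. By (5), $a\lesssim n^{-1/d}$. Take $x_1$ as the origin, so that $|x_i|\ge\theta R_i$ for $i\neq1$. Define
$$v(\omega)=|\omega|^2-\min_i|\omega-x_i|^2=\max_i\big(2x_i\cdot\omega-|x_i|^2\big)\ge0.$$
On $C_i$ we have $v=|x_i|^2+2x_i\cdot y$. For $r\ge a$, put
$$\varphi_r(t)=\big((r^2/t)^{1/4}-1\big)_+,\qquad \Psi_r(\omega)=\int_{v(\omega)}^{|\omega|^2}\varphi_r(t)\,dt,\qquad P(r)=\int_C\Psi_r\,d\omega.$$
The function $P$ is $C^1$. It is a version of the potential localized at scale $r$.

*Step 1: an identity of Pohozaev type.* We have $2t\,\partial_t\varphi_r=-r\,\partial_r\varphi_r$ and $\omega\cdot\nabla v=2v-2x_i\cdot y$. Therefore, on $C_i$,
$$\operatorname{div}(\Psi_r\,\omega)=(d+2)\Psi_r-r\,\partial_r\Psi_r+2(x_i\cdot y)\varphi_r(v),$$
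the last term being absent for $i=1$. The function $\Psi_r$ is continuous, nonnegative and in $W^{1,1}$, so the left side has a nonnegative integral over the convex set $C$. With $\varphi^i=\varphi_r(|x_i|^2)$, this reads
$$rP'\le(d+2)P-\sum_{i\ne1}T_i+2\sum_{i\ne1}\varphi^i\,x_i\cdot\int_{C_i}y,\tag{7}$$
where
$$T_i=\int_{C_i}(v-|x_i|^2)\big(\varphi^i-\varphi_r(v)\big).$$

*Step 2: the terms $T_i$.* Since $t^{1/4}\varphi_r(t)$ is nonincreasing,
$$\varphi_r(t')-\varphi_r(t)\ge\varphi_r(t')\,\frac{t-t'}{4t}\qquad(0<t'<t).$$
Also $v\lesssim|x_i|^2$ on $C_i$. Hence $T_i\gtrsim\int_{C_i}(e_i\cdot y)^2\varphi_r(v)$, where $e_i=x_i/|x_i|$.

The part of $C_i$ where $e_i\cdot y\le-\theta R_i/2$ has volume $\gtrsim|C_i|$. The mean of $\varphi_r(v)$ on this part is at least its mean on $C_i$, because $\varphi_r(v)$ is a nonincreasing function of $e_i\cdot y$. Thus
$$T_i\gtrsim R_i^2\int_{C_i}\varphi_r(v)\ge\int_{C_i}\Psi_r.$$
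Moreover $\int_{C_1}\Psi_r\lesssim r^{1/2}a^{d+3/2}\le ra^{d+1}$. So there are constants $\gamma\in(0,\frac12]$ and $c_1>0$ with
$$\sum_{i\neq1}T_i\ge2\gamma P-c_1ra^{d+1}.$$

*Step 3: the last term of (7).* For $i\ne1$, consider the ball of centre $x_i-\frac12\theta R_ie_i$ and radius $\frac14\theta R_i$. It lies in $C_i$, and on it $|\omega|\le|x_i|$ and $|y|\gtrsim R_i$. Integrating over these balls gives
$$\sum_{i\ne1}\varphi^iR_i^{d+2}\lesssim P,\qquad\sum_{i\ne1}\varphi^iR_i^d\lesssim\int\varphi_r(|\omega|^2)\,d\omega\lesssim r^d.$$
Define $\bar R(r)>0$ by $r^d\bar R^2=P+c_1ra^{d+1}$. Note that $\varphi^i=0$ unless $|x_i|<r$, and that $m(R_i)\le m(\bar R)(1+R_i/\bar R)$. By (5) and the Cauchy–Schwarz inequality, the last term of (7) is
$$\lesssim r\,m(\bar R)\Big(\sqrt{Pr^d}+P/\bar R\Big)\lesssim r^{d+1}\bar R\,m(\bar R).$$

*Step 4: integration.* As $d+2-2\gamma\ge2$, the three steps combine into
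$$\bar R'\le(1-\gamma)\frac{\bar R}r+c_2\,m(\bar R).$$
So $u=r^{\gamma-1}\bar R$ satisfies $u'\lesssim r^{\gamma-1}m(u)$ on $[a,4D]$. Since $\gamma>0$,
$$\int_{u(a)}^{u(4D)}\frac{dt}{m(t)}\lesssim1.\tag{8}$$

We have $\varphi_{4D}\ge1$ on $(0,D^2]$, whence $u(4D)\gtrsim\sqrt{E_n(x)}$.

To estimate $u(a)$, write a point of $C\setminus C_1$ as $s\omega_0$, with $s>1$ and $\omega_0\in C_1\cap C_j$ for some $j\neq1$. Then $v(s\omega_0)\ge(s-1)|x_j|^2\ge(s-1)\theta^2a^2$. Hence $\Psi_a$ is supported in a ball of radius $\lesssim a$. As $\Psi_a\lesssim a^2$, we get $P(a)\lesssim a^{d+2}$ and $u(a)\lesssim a^\gamma\lesssim n^{-\gamma/d}$.

Now (8) and (4) give (2) with $\delta=\gamma/d$. ∎

## 4 How to pin a graded tessellation

We start from a configuration that is optimal for a very non-uniform weight. We then flatten the weight and put a small bump under each node to hold it in place. The difficulty is that one density must hold infinitely many different finite configurations. We prove this by exchanging pieces of two minimizers, as in the study of Frenkel–Kontorova ground states [2], and summing with an exponential weight in the manner of Agmon [1].

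In Sections 4 and 5 the origin is an interior point of $C$, and constants depend only on $C$ and that point. The data are a continuous function $g_0:C\to[\frac34,\frac54]$ and a mesh size $h(\omega)=H(|\omega|)$. Here $H$ is Lipschitz on $[0,\infty)$, positive on $(0,\infty)$, and
$$0\le H'\le m(H),\qquad H\le1,\qquad m(H)\le m_*.\tag{9}$$
The value $H(0)=0$ is allowed, and we put $C'=C\cap\{h>0\}$.

We shall fix constants $A$, $\sigma$, $K$ in this order, and $m_*$ is then taken small enough in terms of them. Until $K$ is fixed, implied constants do not depend on it. By (9), $h$ is $m_*$-Lipschitz and
$$|\omega-\omega'|\lesssim h(\omega)\ \Longrightarrow\ \frac{h(\omega')}{h(\omega)}=1+O\big(m(h(\omega))\big).\tag{10}$$

The next lemma is the usual insertion and deletion argument (cf. [7]).

**Lemma 6.** *Let $0<\tau\le1$ and $\hat h=\max(h,\tau)$. For finite non-empty $Z\subset C$, let*
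$$J(Z)=\int_Cd_Z^2\,W+\sum_{z\in Z}\lambda(z),$$
*in one of the following two cases:*

*(A) $W=g_0\hat h^{-d-2}$ and $\lambda=1$;*

*(B) $\frac12\le W\le2$, $\frac12\le\lambda\hat h^{-d-2}\le2$, and $\lambda$ is lower semicontinuous.*

*Then $J$ has a minimizer. There is a constant $A$ such that every minimizer satisfies*
$$d_Z\le A\hat h\ \text{ on }C,\qquad|z-z'|\ge\hat h(z)/A\ \text{ for distinct }z,z'\in Z.\tag{11}$$

*Proof.* Existence follows from $\inf\lambda>0$ and lower semicontinuity.

If $d_Z(\omega)>A_1\hat h(\omega)$, inserting $\omega$ lowers $d_Z^2$ by at least $((A_1-1)^2-1)\hat h(\omega)^2$ on $C\cap B(\omega,\hat h(\omega))$. This set has volume $\gtrsim\hat h(\omega)^d$, so the gain exceeds $\lambda(\omega)$ when $A_1$ is a large constant. This proves the first bound.

The cell of $z$ therefore lies in $B(z,2A_1\hat h(z))$. If $|z-z'|=s\le\hat h(z)$, deleting $z$ raises $d_Z^2$ by $O(s\hat h(z))$ on that cell and saves $\lambda(z)$. Hence $s\gtrsim\hat h(z)$. ∎

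**The reference configuration.** Take minimizers in case (A) and let $\tau\to0$. By (11), a subsequence converges locally in $C'$ to a set $\mathcal X=\{x_i\}\subset C'$ which satisfies (11) with $h$ in place of $\hat h$. This set is finite if $H(0)>0$. Otherwise it is infinite and accumulates only at $0$.

Put $w=g_0h^{-d-2}$. If $Z\neq\emptyset$ is obtained from $\mathcal X$ by deleting $N_-$ points and adding $N_+$ points of $C'$, with $N_\pm$ finite, then
$$\int_C(d_Z^2-d_{\mathcal X}^2)\,w+N_+-N_-\ge0.\tag{12}$$
To see this, make the corresponding change in the approximating minimizers and pass to the limit. When $H(0)=0$, (11) shows that for small $\tau$ the change does not affect the distance function on a fixed neighbourhood of $0$, so the singularity of $w$ plays no role.

Partition $C'$ into the Voronoï cells $V_i$ of $\mathcal X$, breaking ties in favour of a node of smallest norm. Put $h_i=h(x_i)$ and $m_i=m(h_i)$. The cell $V_i$ lies in $B(x_i,2Ah_i)$ and contains a ball of radius $\gtrsim h_i$. By (12), $x_i$ is its centroid for the weight $w$. Lemma 4 provides a constant $\sigma\le1/(20A)$ such that $B(x_i,10\sigma h_i)\subset V_i$.

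**The density.** Fix a smooth radial function $\chi\ge0$, supported in the open unit ball, with $\int\chi=1$. With $\zeta_i=(\omega-x_i)/(\sigma h_i)$ and $K\ge1$, set
$$g=g_0+\sum_im_i\,(K+p_i\cdot\zeta_i)\,\chi(\zeta_i),$$
where $p_i\in\mathbb R^d$ is determined by $\int_{V_i}(\omega-x_i)\,g=0$. By (10), $g_0-h_i^{d+2}w=O(m_i)$ on $V_i$, and so $|p_i|\lesssim1$. Hence, on $V_i$,
$$g=h_i^{d+2}w+Km_i\chi(\zeta_i)+q_i,\qquad|q_i|\lesssim m_i,\qquad\int_{V_i}(\omega-x_i)\,q_i=0.\tag{13}$$
The bumps have disjoint supports. Over a distance $s$, the $i$-th one varies by $\lesssim Km_i\min(1,s/h_i)\le Km(s)$. Therefore
$$\|g-g_0\|_\infty\lesssim K\sup m(H),\qquad g-g_0\text{ has modulus of continuity}\lesssim Km.\tag{14}$$

**The truncations.** Let $r,\ell\ge0$ be such that $H$ equals a constant $\tau>0$ on $[r,r+\ell]$. Define
$$\Lambda(s)=s^{d+2}\big(1+\sigma^{d+2}Km(s)\big),\qquad\lambda=\Lambda\big(\max(h_i,\tau)\big)\ \text{ on }V_i,$$
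with $\lambda(0)=\Lambda(\tau)$ if $0\notin C'$. Our rule for ties makes $\lambda$ lower semicontinuous. As $Km_*$ is small, the functional
$$J(Z)=\int_Cd_Z^2\,g+\sum_{z\in Z}\lambda(z)\tag{15}$$
falls under case (B). Let $\mathcal Y$ be any minimizer, and let $N_i=\#(\mathcal Y\cap V_i)$. We measure the discrepancy between $\mathcal X$ and $\mathcal Y$ in $V_i$ by
$$\Delta_i=\min\Big(1,\frac{|y-x_i|^2}{\sigma^2h_i^2}\Big)\ \text{ if }\mathcal Y\cap V_i=\{y\},\qquad\Delta_i=1\ \text{ if }N_i\ne1.$$
Let $I$ be the finite set $\{i:|x_i|\ge r\}$, and put
$$\psi_i=\exp\Big(\frac{m(\tau)}\tau\min(|x_i|-r,\ell)\Big)\ \text{ for }i\in I,\qquad\psi_i=0\ \text{ for }i\notin I.$$

**Proposition 7.** *If the constant $K$ is large enough, then*
$$\Sigma:=\sum_{i\in I}m_i\psi_i\Delta_i\le\tau^{-d}.$$
*If moreover $r=0$, then $\mathcal Y=\mathcal X$.*

*Proof. Step 1: hybrid configurations.* Call $i$ and $j$ neighbours, written $i\sim j$, if $|x_i-x_j|\le12A\max(h_i,h_j)$. Each index has $O(1)$ neighbours, itself included. Put $\Delta_i^*=\sum_{j\sim i}\Delta_j$.

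For $S\subset I$, let $\partial S$ be the set of all indices with neighbours both in $S$ and outside $S$. Put $\bar I=I\cup\partial I$ and $V_S=\bigcup_{i\in S}V_i$, and define
$$\mathcal X_S=(\mathcal X\setminus V_S)\cup(\mathcal Y\cap V_S),\qquad\mathcal Y_S=(\mathcal Y\setminus V_S)\cup(\mathcal X\cap V_S).$$
Whenever one of these sets omits a point of $\mathcal Y\cap V_j$, it contains $x_j$. So the distance functions of $\mathcal X,\mathcal Y,\mathcal X_S,\mathcal Y_S$ are all at most $3A\hat h$.

Let $\omega\in V_i$, and suppose that $V_j$ meets $\bar B(\omega,3A\hat h(\omega))$. Then $|x_i-x_j|\le6A\hat h(\omega)$. If $i$ or $j$ belongs to $\bar I$, then $\hat h(\omega)\le2\max(h_i,h_j)$, so $i\sim j$. If $i\in\bar I$, then also $h>0$ on this ball. It follows that, on $V_i$,
$$(d_{\mathcal X_S},d_{\mathcal Y_S})=\begin{cases}(d_{\mathcal Y},d_{\mathcal X})&\text{if }i\in S\setminus\partial S,\\(d_{\mathcal X},d_{\mathcal Y})&\text{if }i\notin S\cup\partial S.\end{cases}\tag{16}$$

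*Step 2: local differences are quadratic.* Let $i\in\bar I$ and $Z\in\{\mathcal Y,\mathcal X_S,\mathcal Y_S\}$. Let $q$ be a bounded function on $V_i$ with $\int_{V_i}(\omega-x_i)\,q=0$. We claim that
$$\Big|\int_{V_i}(d_Z^2-d_{\mathcal X}^2)\,q\Big|\lesssim\|q\|_\infty\,h_i^{d+2}\Delta_i^*.\tag{17}$$
This is clear if $\Delta_i^*\ge1$. Otherwise $Z$ has exactly one point $x_j+u_j$ in each $V_j$ with $j\sim i$, and $|u_j|\lesssim s:=h_i\sqrt{\Delta_i^*}$. By Step 1, on $V_i$,
$$d_Z^2-d_{\mathcal X}^2=|u_i|^2-2u_i\cdot(\omega-x_i)-\max_{j\sim i}\big(|\omega-x_i-u_i|^2-|\omega-x_j-u_j|^2\big).$$
The linear term integrates to zero against $q$. The maximum is nonnegative and $O(sh_i)$. By the separation of $\mathcal X$, it vanishes outside $O(1)$ slabs of width $O(s)$ around the bisectors of $x_i$ and its other neighbours. Its integral is thus $O(s^2h_i^d)$, which proves (17).

*Step 3: the two minimality properties.* For $i\in I$, put
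$$a_i=\int_{V_i}(d_{\mathcal Y}^2-d_{\mathcal X}^2)\,w+N_i-1,$$
$$b_i=h_i^{-d-2}\Big(\int_{V_i}(d_{\mathcal Y}^2-d_{\mathcal X}^2)\,g+\Lambda(h_i)(N_i-1)\Big).$$
Apply (12) to $\mathcal X_S$, and use $J(\mathcal Y)\le J(\mathcal Y_S)$. In view of (16) and (17), we obtain
$$-\sum_{i\in S}a_i\lesssim\sum_{i\in\partial S}\Delta_i^*,\qquad\sum_{i\in S}h_i^{d+2}b_i\lesssim\sum_{i\in\partial S}h_i^{d+2}\Delta_i^*.$$
Take $S=\{i:\psi_i>s\}$ in the first inequality and $S=\{i:\psi_ih_i^{-d-2}>s\}$ in the second. Integrate over $s>0$ and add. Writing $\operatorname{osc}_i$ for the oscillation over the neighbours of $i$, we get
$$\sum_{i\in I}\psi_i(b_i-a_i)\lesssim\sum_{i\in\bar I}\Big(\operatorname{osc}_i\psi+h_i^{d+2}\operatorname{osc}_i(\psi h^{-d-2})\Big)\Delta_i^*.$$

Let $i\in I\setminus\partial I$ and $j\sim i$. If $\psi_j\neq\psi_i$, the interval between $|x_i|$ and $|x_j|$ meets $[r,r+\ell]$, so $h_i\asymp\tau$. Hence $\psi_j/\psi_i=1+O(m_i)$ in all cases. By (10), the large parenthesis is then $\lesssim m_i\psi_i\asymp m_j\psi_j$.

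If $i\in\partial I$, then $h_i\asymp\tau$, and $\psi_j\lesssim1$ for all $j\sim i$. In particular $\#\partial I\lesssim\tau^{-d}$ by separation. Altogether,
$$\sum_{i\in I}\psi_i(b_i-a_i)\lesssim\Sigma+\#\partial I,\qquad\sum_{i\in I}m_i\psi_i\Delta_i^*\lesssim\Sigma+\#\partial I.\tag{18}$$

*Step 4: the effect of the bumps.* By (13) and (17),
$$b_i-a_i=\sigma^{d+2}Km_i\,(\pi_i+N_i-1)+O(m_i\Delta_i^*),$$
where
$$\pi_i=(\sigma h_i)^{-d-2}\int(d_{\mathcal Y}^2-d_{\mathcal X}^2)\,\chi(\zeta_i)\,d\omega.$$
We check that $\pi_i+N_i-1\ge\Delta_i$.

- Suppose that some $y\in\mathcal Y$ has $|y-x_i|\le3\sigma h_i$. Then $N_i\ge1$. By (11), the other points of $\mathcal Y$ are at distance at least $10\sigma h_i$ from $y$, so $y$ is the nearest one throughout the bump. Since $\chi$ is radial, $\pi_i=|y-x_i|^2/(\sigma h_i)^2$, and the inequality follows.
- Otherwise $d_{\mathcal Y}\ge2\sigma h_i$ and $d_{\mathcal X}\le\sigma h_i$ on the bump. Then $\pi_i\ge3$, and the inequality holds again.

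With (18), this gives $\sigma^{d+2}K\,\Sigma\le c\,(\Sigma+\#\partial I)$, where $c$ does not depend on $K$. For $K$ large, we conclude that $\Sigma\le\tau^{-d}$.

If $r=0$, then $C'=C$, every index is in $I$, and $\partial I=\emptyset$. Hence $\Sigma=0$, that is, $\mathcal Y=\mathcal X$. ∎

## 5 Application to moduli weaker than Lipschitz

From now on $K$ is fixed. Normalizing $g$ does not change the local minima, and the construction may be run with a small multiple of $m$. It is therefore enough to produce functions $g$ that are close to $1$ and have modulus of continuity $\lesssim m$.

*Proof of Theorem 2.* Take $o$ as the origin and $g_0=1$. The convergence of $\int_0dt/m(t)$ implies
$$m(t)/t\to\infty,\qquad\liminf_{t\to0}\frac{t\log(1/t)}{m(t)}=0.$$
Fix a small $\tau_0<1$. We can choose $\tau_0>\tau_1>\tau_2>\dots\to0$ so that, for $k\geq1$,
$$m(\tau_k)\ge\tau_k,\qquad\ell_k:=2(d+2)\,\frac{\tau_k\log(1/\tau_k)}{m(\tau_k)}\le2^{-k}.$$
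Put
$$r_k=\int_0^{\tau_k}\frac{dt}{m(t)}+\sum_{j>k}\ell_j.$$
Then $r_k+\ell_k\to0$ and $\ell_k/\tau_k\to\infty$.

Let $H$ be the continuous function with $H(0)=0$ that equals $\tau_k$ on $[r_k,r_k+\ell_k]$ for $k\ge1$, equals $\tau_0$ on $[r_0,\infty)$, and solves $H'=m(H)$ on the remaining intervals. For small $\tau_0$ it satisfies (9). Section 4 yields an infinite set $\mathcal X$ and a function $g$, neither of which depends on $k$. The required modulus and assertion (a) follow from (14) and the local finiteness of the bumps away from $0$.

Let $\mathcal Y$ be any minimizer of (15) for $(r,\ell,\tau)=(r_k,\ell_k,\tau_k)$. If $|x_i|\ge r_k+\ell_k/2$, then $\psi_i\ge\tau_k^{-d-2}$ and $m_i\ge\tau_k$. Proposition 7 gives $\Delta_i\le\tau_k<1$. In other words,
$$|x_i|\ge r_k+\ell_k/2\ \Longrightarrow\ \mathcal Y\cap V_i\text{ is a single point, lying in }B(x_i,\sigma h_i).\tag{19}$$
Let $k$ be large. Since $\ell_k/\tau_k\to\infty$, all other points of $\mathcal Y$ lie in the open ball $B(0,r_k+3\ell_k/4)$, and $\lambda=\Lambda(\tau_k)$ on that ball. Thus
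$$\lambda\text{ is constant near each point of }\mathcal Y.\tag{20}$$

Let $n_k=\#\mathcal Y$, and let $y^{(k)}$ enumerate $\mathcal Y$. By (20), small displacements of the nodes leave the second term of (15) unchanged. So $y^{(k)}$ is a local minimum of $E_{n_k}$.

Since $r_k+\ell_k\to0$, property (19) gives $n_k\to\infty$ and assertion (c). Finally, fix an index $i_0$ and a ball
$$B\subset\{\omega:2\sigma h_{i_0}<|\omega-x_{i_0}|<9\sigma h_{i_0}\}.$$
After discarding finitely many $k$, (19) gives assertion (b). ∎

*Proof of Theorem 3(b).* If Osgood's condition fails, the potentials in Theorem 2 are bounded below, and (3) follows. So assume that it holds.

For small $\tau>0$, let $H$ solve $H'=m(H)$, $H(0)=\tau$ on $[0,D]$, and keep it constant afterwards. Osgood's condition gives $H(D)\to0$ as $\tau\to0$, so (9) holds for small $\tau$. Take any admissible $g_0$, and apply Proposition 7 with $r=\ell=0$. The finite set $\mathcal X$ is the unique minimizer of (15), and $\lambda$ is constant near each of its points. An enumeration $x\in C^n$ of $\mathcal X$ is therefore a *strict* local minimum for $g$.

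Fix $\rho>0$ with $B(0,4\rho)\subset C$. The bound $d_{\mathcal X}\le AH(\rho)$ on $B(0,\rho)$ gives $n^{-1/d}\lesssim H(\rho)$. For small $\tau$, the cells with $|x_i|\ge2\rho$ cover $C\setminus B(0,3\rho)$, and $\int_{V_i}d_{\mathcal X}^2\gtrsim h_i^2|V_i|$. Hence
$$n^{-1/d}\lesssim H(\rho),\qquad\sqrt{E_n(x)}\gtrsim H(2\rho),\qquad\int_{H(\rho)}^{H(2\rho)}\frac{dt}{m(t)}=\rho.\tag{21}$$

We now iterate. Start from $g^{(0)}=1$, and obtain $g^{(k)}=g^{(k-1)}+\phi_k$ and $x^{(k)}$ by taking $g_0=g^{(k-1)}$ and $\tau=\tau_k\to0$. By (14), $\phi_k$ has modulus $\lesssim m$, and the choice of $\tau_k$ makes $\|\phi_k\|_\infty$ as small as we wish. We keep $\sum_k\|\phi_k\|_\infty\le1/4$ and impose two further requirements.

First, $\phi_k$ is Lipschitz and $m(s)/s\to\infty$. Starting from $s_0=1$, we can thus choose $0<s_k<s_{k-1}/2$ such that the modulus of $\phi_k$ is at most $2^{-k}m(s)$ for $s\le s_k$. We require $2\|\phi_k\|_\infty\le2^{-k}m(s_{k-1})$, so that the same bound holds for $s\ge s_{k-1}$. The intervals $(s_k,s_{k-1})$ are disjoint. Hence $g=1+\sum_k\phi_k$ has modulus $\lesssim m$.

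Second, choose a small closed ball of $C^n$ around $x^{(k)}$ on which $x^{(k)}$ is the unique minimum for $g^{(k)}$. If $\sum_{j>k}\|\phi_j\|_\infty$ is small enough, the potential of $g$ attains its minimum over this ball at an interior point, with at least half the former value. We require this for every $k$.

The resulting local minima for the single function $g$ satisfy (21). By (4), the integral in (3) is at least $\rho-o(1)$ along this sequence. ∎

## 6 How to reach a bad tessellation: the stochastic gradient

The Kohonen algorithm with 0 neighbour, as used in [11], is
$$X_i^{t+1}=X_i^t-\varepsilon_{t+1}\,(X_i^t-\omega^{t+1})\,1_{C_i(X^t)}(\omega^{t+1}),\qquad1\le i\le n.$$
The stimuli $\omega^t$ are independent with law $\mu$. The steps $\varepsilon_t\in(0,1)$ are deterministic, with $\sum\varepsilon_t=\infty$ and $\sum\varepsilon_t^2<\infty$.

**Theorem 8.** *Let $g$, $B$ and $n=n_k$ be as constructed for Theorem 2. For every such step sequence and every starting point with distinct components in the interior of $C$,*
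$$\mathbb P\big(\text{for all large }t,\text{ no component of }X^t\text{ lies in }B\big)>0.$$

*Proof.* With the unnormalized $g$, and the functional (15) at level $k$, define on $C^n$
$$G(x)=\int_C\min_i|\omega-x_i|^2g+\sum_{i=1}^n\lambda(x_i)-\min J\ \ge0.$$
This function is lower semicontinuous, so its zero set $\mathcal M$ is compact. Every element of $\mathcal M$ enumerates a minimizer of $J$, and hence satisfies (19) and (20).

By compactness, there is $\rho\in(0,\sigma h_{i_0})$ such that $\sum_i\lambda(x_i)$ is constant on the ball of radius $2\rho$ around each point of $\mathcal M$. Let $U$ be the open $\rho$-neighbourhood of $\mathcal M$. No element of $U$ has a component in $B$. The function $G$ is continuous on $U$, and $G\ge\kappa$ outside $U$ for some $\kappa>0$.

Suppose that $X^t\in U$ and $D\varepsilon_{t+1}<\rho$. Then the next step does not change $\sum_i\lambda(X_i^t)$. We bound the new potential by freezing the cells. With $c=\int_Cg$, this gives
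$$\mathbb E\big[G(X^{t+1})\mid X^0,\dots,X^t\big]\le G(X^t)-2c\,\varepsilon_{t+1}\sum_i\Big|\int_{C_i(X^t)}(X_i^t-\omega)\,d\mu\Big|^2+cD^2\varepsilon_{t+1}^2.$$
So, for $T$ large, the process $G(X^t)+cD^2\sum_{s>t}\varepsilon_s^2$, $t\ge T$, stopped on leaving $U$, is a nonnegative supermartingale. Let $U_0=\{x\in U:G(x)<\kappa/4\}$, and take $T$ so large that $cD^2\sum_{s>T}\varepsilon_s^2<\kappa/4$. Given $X^T\in U_0$, the maximal inequality shows that the algorithm never leaves $U$ afterwards with probability at least $1/2$.

It remains to see that $\mathbb P(X^T\in U_0)>0$ for large $T$. One can pass from $X^0$ to a permutation of $y^{(k)}$ by finitely many moves, each sliding one component along an interior segment that avoids the other components. For $d=1$, the permutation is the one that preserves the order.

For a small fixed $\rho'$, a stimulus placed at most $\rho'$ ahead of the moving component advances it by any prescribed amount up to $\varepsilon_t\rho'$. Since $\sum\varepsilon_t=\infty$, all the moves can be completed in finitely many steps. Stimuli placed on a node then keep the configuration at rest until time $T$.

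Each of these stimuli is interior to a cell, so $X^T$ depends continuously on the stimuli near this sequence. As $g>0$ and $U_0$ is open, the probability is positive. ∎

Let us finally mark the limits of these results. They concern the quadratic potential. The bad local minima are obtained for infinitely many $n$, and we do not claim that they exist for every $n$. The exponent $\delta$ in (2) is not optimized, and the probability in Theorem 8 is not bounded below uniformly in $n$.

## References

[1] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

[2] S. Aubry, P.Y. Le Daeron, The discrete Frenkel–Kontorova model and its extensions I, *Physica D*, 8, 1983, p. 381–422.

[3] A.D. Aydın, M. Iacobelli, Local crystallization in three-dimensional quantization, arXiv:2610.28547, 2026.

[4] E. Caglioti, F. Golse, M. Iacobelli, Quantization of measures and gradient flows: a perturbative approach in the 2-dimensional case, *Ann. Inst. H. Poincaré C*, 35, 2018, p. 1531–1555.

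[5] S. Graf, H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Math. 1730, Springer, 2000.

[6] R.M. Gray, E.D. Karnin, Multiple local optima in vector quantizers, *IEEE Trans. Inform. Theory*, 28, 1982, p. 256–261.

[7] P.M. Gruber, Optimum quantization and its applications, *Adv. Math.*, 186, 2004, p. 456–497.

[8] T. Kanungo, D.M. Mount, N.S. Netanyahu, C.D. Piatko, R. Silverman, A.Y. Wu, A local search approximation algorithm for $k$-means clustering, *Comput. Geom.*, 28, 2004, p. 89–112.

[9] J.C. Kieffer, Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function, *IEEE Trans. Inform. Theory*, 29, 1983, p. 42–47.

[10] Q. Mérigot, F. Santambrogio, C. Sarrazin, Non-asymptotic convergence bounds for Wasserstein approximation using point clouds, *Advances in Neural Information Processing Systems*, 34, 2021; arXiv:2106.07911.

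[11] G. Pagès, Voronoï tesselation, space quantization algorithms and numerical integration, *Proceedings of ESANN*, 1993.

[12] D. Pollard, A central limit theorem for $k$-means clustering, *Ann. Probab.*, 10, 1982, p. 919–926.

[13] W. Qian, Y. Zhang, Y. Chen, Structures of spurious local minima in $k$-means, arXiv:2002.06694, 2020.
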